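# Large Undirected Networks of Fixed Degree Can Reach Consensus in the Weighted-Median Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the weighted-median opinion dynamics, one non-trivial maximal cohesive set gives dissensus a positive probability, and simulations suggest that large sparse groups rarely agree. We ask how far "positive" can be strengthened. We consider undirected $d$-regular networks of $n$ individuals, each of whom has self-weight $\sigma\in(0,1)$ and divides the remaining weight equally among the neighbors. Initial opinions are i.i.d. and continuous. If $\sigma\ge 1/3$, the probability of consensus is exponentially small in $n$ for every fixed $d$. If $\sigma<1/3$, there are arbitrarily large networks of one fixed degree on which it is bounded away from zero. Our main result is that, for every sufficiently small $\sigma$, there is a sequence of networks of one fixed degree on which the probability of exact consensus tends to one, although each has at least $1.99^n$ maximal cohesive sets. The degrees in both constructions are large constants depending on $\sigma$.

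## I. Introduction

### A. Background and motivation

In the weighted-median opinion dynamics [2], a randomly chosen individual repeatedly adopts a weighted median of the opinions around them. Mei, Hendrickx, Chen, Bullo and Dörfler [1, Theorem 7] showed that the process almost surely stops. They also showed that it stops at consensus from every initial condition exactly when the network has no non-trivial maximal cohesive set. If such a set exists, their conclusion is that dissensus has positive probability.

On undirected networks this second alternative is the usual one. By a theorem of Stiebitz [3], it applies to every network considered here as soon as $\sigma\ge 2/(d+2)$; see Remark 2. It is therefore natural to look for a stronger conclusion. Simulations on small-world networks show the consensus probability falling with group size [2], and [1] lists this among the realistic features of the model. One might expect the probability to vanish on all large undirected networks of bounded degree, or at least on those with many maximal cohesive sets. We show that it can instead tend to one.

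### B. Brief review of previous results on consensus from random opinions

Comparing all opinions with a threshold turns the median dynamics into a two-opinion majority dynamics [1], [4]. Most related results concern that process, with synchronous updates.

From unbiased opinions, unanimity is known on random graphs of growing degree [5], [6], [7]. At bounded degree, Mossel, Neeman and Tamuz [8] prove unanimity on expanders under a sufficient initial bias. Without bias, Benjamini et al. [5] prove that unanimity fails with high probability on 4-regular expanders of growing girth, and they conjecture lasting disagreement on Erdős–Rényi graphs of bounded average degree. Berger [9] constructs graphs controlled by a set of constant size, using synchronous updates and unbounded degrees. Papp and Wattenhofer [10] study essentially our two-opinion rule from a random start. Their subject is the stabilization time, and the parameter value corresponding to $\sigma=1/3$ appears in their upper bound. We know of no earlier sequence of regular graphs of fixed degree on which unbiased i.i.d. opinions reach consensus under this rule with probability tending to one, even for two opinions.

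Several of our tools are borrowed. Counting discordant edges goes back to Goles and Olivos [11], and we use expander mixing as in [8]. A small seed that launches a wave through a chain of populations is familiar from contagion [12] and from spatially coupled codes [13]. Appendix C uses a standard Peierls count.

### C. Contribution

First, we find the critical self-weight. The consensus probability vanishes along every growing sequence of regular networks of fixed degree if and only if $\sigma\ge1/3$ (Theorem 3).

Second, for $0<\sigma\le10^{-13}$ we construct regular networks of fixed degree with at least $1.99^n$ maximal cohesive sets and consensus probability tending to one (Theorem 7). Thus the positive probability of dissensus in [1] has no positive lower bound in terms of the degree and the weights, even for symmetric influence matrices with identical individuals.

We have not optimized the constants. In both constructions $d$ is much larger than $1/\sigma$, so the equal-weight case $\sigma=1/(d+1)$ is not covered.

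### D. Organization

Section II sets up the model. Section III contains the constructions and the proofs of the theorems, and Section IV concludes. The lemmas are proved in the appendices.

## II. Basic Definitions and Model Setup

Let $G$ be a simple undirected $d$-regular graph with node set $\mathcal V$, $|\mathcal V|=n$, and adjacency matrix $A$. For $\sigma\in(0,1)$ put
$$W=\sigma I+\frac{1-\sigma}{d}A,\qquad s=\frac{\sigma}{1-\sigma},\qquad f(y)=\frac1dAy .$$

**Definition 1 (Weighted-median opinion dynamics [1], [2]).** An entry $x^*$ of $x\in\mathbb R^n$ is a weighted median for node $i$ if $\sum_{j:x_j<x^*}w_{ij}\le1/2$ and $\sum_{j:x_j>x^*}w_{ij}\le1/2$. At each step a uniformly random node adopts its weighted median closest to its own opinion.

We generate the updates by independent rate-one Poisson clocks at the nodes. This does not change the law of the update sequence. An event occurs *during* $[t,t']$ if it occurs in $(t,t']$, and "before" always means strictly before.

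**Definition 2 (Cohesive sets [1], [12]).** A set $\mathcal M$ is *cohesive* if each of its nodes gives it weight at least $1/2$. It is *maximal cohesive* if, in addition, no outside node gives it weight more than $1/2$. It is *non-trivial* if it is neither empty nor $\mathcal V$.

**Definition 3 (Consensus probability).** $P(G,\sigma)$ is the probability that all nodes eventually hold the same opinion when the $x_i(0)$ are independent and uniform on $[0,1]$.

**Remark 1.** The update commutes with nondecreasing maps of the opinions. Hence $P(G,\sigma)$ is the consensus probability for every atomless i.i.d. law. It is also a lower bound for every i.i.d. law, including laws on finitely many options.

**Remark 2.** A graph of minimum degree at least $2a+1$ splits into two nonempty parts, each inducing minimum degree at least $a$ [3]. Take $a=\lfloor (d-1)/2\rfloor$. If $\sigma\ge2/(d+2)$, both parts are maximal cohesive, so $P(G,\sigma)<1$.

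## III. Consensus Probability on Regular Networks

### A. Important concepts and lemmas

For a threshold $\theta$, the *sign process* is $z_i(t)=+1$ if $x_i(t)>\theta$, and $z_i(t)=-1$ otherwise. Node $i$ is *unstable* if $z_if_i(z)<-s$. An edge is *discordant* if its ends have different signs.

**Lemma 1 (Sign process).** When its clock rings, a node switches sign if and only if it is unstable. Each switch lowers the number of discordant edges by more than $sd$.

Thus every sign process almost surely reaches an equilibrium, that is, a state without unstable nodes. Consensus occurs exactly when all these equilibria are constant vectors. The process $-z$ obeys the same rule as $z$, so statements about downward switches have mirror images for upward ones.

**Definition 4 (Cellular graphs).** $G$ is *$\Lambda$-cellular* if $\mathcal V$ is partitioned into *cells* with the following properties.

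1. Each node of a cell $U$ has exactly $\alpha_{UU'}d$ neighbors in the cell $U'$.
2. The cells *around* $U$, namely $U$ and those with $\alpha_{UU'}>0$, number at most four, and each has size at most $\Lambda|U|$.
3. The $(U,U')$ block of $A/d$ is within $\Lambda/\sqrt d$, in operator norm, of the matrix whose entries all equal $\alpha_{UU'}/|U'|$.

We build such graphs from a known fact [14], [15]. There is an absolute constant $C_0$ such that, for every even $r\ge2$ and every $\ell\ge2r$, some simple $r$-regular graph on $\ell$ nodes has all non-trivial eigenvalues of modulus at most $C_0\sqrt r$. We call it an *expander*.

Expanders supply the edges inside a cell. To *join* two cells, cut them into $g$ and $g'$ blocks of size $\ell$, and use the adjacency matrix of an expander as the bipartite adjacency matrix between every pair of blocks. The nodes on the two sides gain $g'r$ and $gr$ neighbors, and the error in property 3 is at most $C_0\sqrt{gg'/d}$.

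For a time interval $I$, define the *floor* and the *mean field* of a cell by
$$m_U(I)=\frac1{|U|}\sum_{i\in U}\min_{t\in I}z_i(t),\qquad F_U(I)=\sum_{U'}\alpha_{UU'}m_{U'}(I).$$
For $I=\{t\}$ we write $m_U(t)$ and $F_U(t)$. Put $\delta=d^{-1/2}$, and call a set *sparse* if it contains at most a fraction $2\delta$ of every cell.

**Lemma 2 (Cell rules).** Fix $s\le1/2$, $\Lambda$ and $\eta>0$. For all large $d$, the following hold in every $\Lambda$-cellular graph.

1. If $F_U(I)\ge-s+\eta$, at most $\delta|U|$ nodes of $U$ switch down during $I$. This holds for any process in which only unstable nodes switch.
2. If $F_U(I)\ge s+\eta$, all but $\delta|U|$ of the nodes of $U$ that ring during $I$ are positive at the end of $I$.
3. If $F_U(t)\ge s+\eta$ and no node of $U$ is unstable at time $t$, then $m_U(t)\ge1-2\delta$.
4. If $S$ is sparse, then $\|f(\mathbf 1_S)\|_2^2\le3\delta|S|$.
5. An equilibrium with average at least $1-2\delta$ in every cell is identically $+1$.

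### B. The critical self-weight

**Theorem 3 (Critical self-weight).**

1. If $\sigma\ge1/3$, every $d$-regular graph on $n$ nodes satisfies $P(G,\sigma)\le3\exp(-2n/(81d^2))$.
2. If $0<\sigma<1/3$, there are $d$, $c>0$ and arbitrarily large $d$-regular graphs with $P(G,\sigma)\ge c$.

*Proof.* For statement 1), take $\theta=1/2$ and $\varepsilon=1/(9d)$. By the bounded differences inequality, outside an event of probability $3e^{-2\varepsilon^2n}$, each sign is initially held by at least $(1/2-\varepsilon)n$ nodes and at most $(1/4+\varepsilon)dn$ edges are discordant. Since $s\ge1/2$, each switch lowers the number of discordant edges by at least $(d+1)/2$. Consensus would then require
$$\frac{d+1}{2}\Big(\frac12-\varepsilon\Big)\le d\Big(\frac14+\varepsilon\Big),$$
which is false.

For statement 2), we have $s<1/2$. Choose an integer $q$ with $\beta=q/(2q+1)>s$, and let $\eta=\min\{s,\beta-s\}/10$. Let $d$ be a large multiple of $2((6q)!)^2$, and let $L$ be large.

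*The graph.* For $0\le k<L$, write $k=aq+i$ with $0\le i<q$ and put $e_k=(q+i)2^a$. Put $e_{-1}=e_L=0$. Take a path of cells $B_0,\dots,B_L$, without internal edges, with
$$|B_k|=\frac{(e_{k-1}+e_k)d}{2q+1},\qquad \alpha_{B_kB_{k+1}}=\frac{e_k}{e_{k-1}+e_k},\qquad \alpha_{B_{k+1}B_k}=\frac{e_k}{e_k+e_{k+1}}\ge\beta .$$
Here $|B_1|=d$, and the link between $B_0$ and $B_1$ is complete bipartite. For $k\ge1$, put $a=\lfloor(k-1)/q\rfloor$ and join $B_k$ to $B_{k+1}$ with blocks of size $\ell=2^ad/(2q+1)$. Then $g,g'\le6q$, and $r=de_k/(2^agg')$ is an even integer. Moreover,
$$\frac r\ell=\frac{2q+1}{e_{k-1}+e_k}\cdot\frac{e_k}{e_k+e_{k+1}}\le\frac12 ,$$
where for $k=L-1$ we use that $L$ is large. The graph is $d$-regular and $\Lambda$-cellular, with $\Lambda$ depending only on $q$.

*The seed.* Fix $v\in B_1$ and write $x^*=x_v(0)$. Consider the following event.

- $|1-2x^*|\le\eta$, all of $B_0$ starts above $x^*$, and exactly $\lfloor(1+s)d/2\rfloor$ nodes of $B_1$ start below $x^*$.
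- For every $k\ge2$, the average of $\operatorname{sign}(x_i(0)-x^*)$ over $B_k$ has modulus at most $2\eta$.
- The first rings in $B_0\cup B_1\cup B_2$ are those of the nodes of $B_0$, once each, followed by those of $B_1$, once each. Let $t_0$ be the time of the last of these rings.

Given the first condition, the second fails with probability at most $\sum_k2e^{-\eta^2|B_k|/2}$, which is below $1/2$ for large $d$. So the event has probability at least some $c>0$ independent of $L$.

*The wave.* On this event, a node of $B_0$ gives weight at most $1/2$ to opinions below $x^*$ and more than $1/2$ to opinions at most $x^*$. It therefore adopts $x^*$. Let $z_i=+1$ if $x_i\ge x^*$, and $z_i=-1$ otherwise. This is the sign process of a threshold just below $x^*$. While $B_1$ rings, its mean field is at least $\beta-2\eta$, so $m_{B_1}(t_0)\ge1-2\delta$ by Lemma 2.2.

Count the nodes that switch down, starting at time $t_0$ in $B_0$ and $B_1$ and at time $0$ in the other cells. Suppose some count exceeds a fraction $\eta$ of its cell. Up to and including the first such time, all floors, taken from the respective starting times, are at least $-5\eta$. Since $B_2$ does not switch before $t_0$, Lemma 2.1 bounds every count by a fraction $\delta<\eta$, a contradiction.

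Hence the final equilibrium has $m_{B_0}\ge1-3\eta$ and all other averages at least $-5\eta$. Whenever $m_{B_k}\ge1-3\eta$, we get $F_{B_{k+1}}\ge\beta-8\eta\ge s+\eta$. By Lemma 2.3 and induction, $B_1,\dots,B_L$, and then also $B_0$, have average at least $1-2\delta$. By Lemma 2.5, all final opinions are at least $x^*$. The same argument, with $z_i=+1$ when $x_i\le x^*$, shows that they are all at most $x^*$. ∎

**Remark 3 (Networks that can be cut into small pieces).** Suppose that deleting at most $n/4$ edges cuts $G$ into pieces of at most $k$ nodes, as is possible for lattices with $k$ independent of $n$. At least $n/(2k)$ pieces have fewer boundary edges than nodes. Make such a piece positive and the rest negative, and let unstable positive nodes switch for as long as possible. By Lemma 1 some positive nodes remain, and they form a cohesive set. Consensus fails if one of these disjoint sets starts entirely above $1/2$ and another entirely below. Hence $P(G,\sigma)\le2\exp(-n/(k2^{k+1}))$ for every $\sigma$.

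### C. Further analysis: The consensus probability can tend to one

The seed in Theorem 3 works only with a small probability. Using many seeds raises two difficulties. Waves of opposite signs may block each other, and a borderline seed may release its wave late. Since all thresholds must be handled at once, borderline cases cannot simply be discarded as unlikely.

We attach the seeds to a common spine through delay lines of very different lengths, and we show that each seed either acts early or causes no harm. Among those that act, the one with the shortest delay line captures the largest cell. That cell then overturns all competing waves.

Fix $0<\sigma\le10^{-13}$ and put $\eta=s/100$. Choose an integer $K$ with $4s\le2/(3K^3)\le5s$, so that $K\ge10^4$. Fix a sufficiently large multiple $d$ of $6K^3$. The only growing parameter is $N$, which is always assumed large. Set
$$H=4^N,\quad M=NK^{3N},\quad T=M^4,\quad L_j=2000^jT,\quad \gamma=\frac1{3K^6},\quad b=3K^{12}M .$$

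**Definition 5 (Source-delay-spine graphs).** The cells of $G_N$ form a rooted tree. A link of the tree is *slow* if the parent is $K^3$ times as large as the child, and *fast* if it is $K^2$ times as large.

1. For $1\le j\le H$, *branch* $j$ is a path of cells $B_{-N},\dots,B_{L_j}$ with slow links and $|B_i|=MK^{3i}$. Its *leaf* is $B_{-N}$, its *gate* is $B_0$, and its *source* consists of $B_{-N},\dots,B_0$. Its *delay line* consists of $B_1,\dots,B_{L_j-1}$, the last of which is its *top*. Its *junction* is $J_j=B_{L_j}$.
2. A path of $3(L_{j+1}-L_j)/2$ fast links leads from $J_j$ to $J_{j+1}$. These paths, junctions included, form the *spine*. The root is $J_H$.
3. Each child is joined to its parent using blocks of the child's size, so that each node of the child has $2d/3$ neighbors in the parent.
4. An expander inside each cell brings all degrees up to $d$.

The graph is $\Lambda$-cellular, with $\Lambda$ depending only on $K$. The coefficient $\alpha$ from a parent to a child lies in $[4s,5s]$ across a slow link and is at least $4Ks$ across a fast link. The coefficients to the children of a cell sum to at most $10^{-8}$, and $\alpha_{UU}\ge0.3$.

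We consider only thresholds in $[\theta_1,\theta_2]=[1/2-0.4s,\,1/2+0.4s]$. For these the mean initial sign lies in $[-0.8s,0.8s]$. A node $v$ is *atypical* if $|f_v(z(0))|>0.9s$ for some such threshold. At a given threshold, a branch is *safe* if every cell $U$ of its source has $m_U(0)\ge-0.81s$. It is *primed* if it is safe and $F_{B_{-N}}(0)\ge1.05s$.

**Lemma 4 (Typical opinions and clocks).** With probability tending to one as $N\to\infty$, all of the following hold.

1. Let $U$ be a gate, delay or spine cell, and let $Q\subseteq[0,1]$ and $I\subseteq[0,4L_H]$ be intervals. The fraction of nodes of $U$ that start in $Q$ and do not ring during $I$ is within $\eta/2$ of $|Q|e^{-|I|}$. In particular, $|m_U(0)|\le0.81s$.
2. In every branch, each node within distance $b$ of $B_{-N}\cup\dots\cup B_2$ rings during each of the $M^2$ consecutive intervals of length $M^2$ that make up $[0,T]$.
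3. In every branch $j$, let $S\subseteq B_2\cup\dots\cup B_{L_j-1}$ be any sparse set with $|S|\ge|B_2|$ all of whose connected components meet $B_2$. Then $S$ contains at most $\gamma|S|$ atypical nodes.
4. Some branch is primed at every threshold in $[\theta_1,\theta_2]$.
5. At $\theta_1$, some branch is primed and all branches of smaller index are safe. The same holds for $-z$ at $\theta_2$.

From now on we assume these five properties. What follows is deterministic and applies to every threshold in $[\theta_1,\theta_2]$.

A cell *sinks* at the first time when more than a fraction $\eta$ of its nodes have switched down. It *rises* at the corresponding time for upward switches, and it *wakes* at the earlier of the two. It *holds* on $I$ if $m_U(I)\ge-0.84s$. We use two rules repeatedly.

- **(R1)** If $m_U(0)\ge-0.81s$ and $U$ has not sunk before $t$, then $U$ holds on $[0,t]$. Indeed, its floor has dropped by at most $2\eta+2/|U|\le3\eta$.
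- **(R2)** If all cells around $U$ hold on $I$, at most $\delta|U|$ nodes of $U$ switch down during $I$. This remains true if the child across a slow link only has floor at least $-0.84s-0.02$. In both cases $F_U(I)\ge-0.94s$, and Lemma 2.1 applies.

**Lemma 5 (Delay).** If $t\le L_j/250$ and $J_j$ has not sunk before $t$, then the top of branch $j$ holds on $[0,t]$. Moreover, no spine cell wakes during $[0,T]$.

A branch *fires* if its gate satisfies $|m_{B_0}(t)|\ge0.01$ for some $t\le T$. The first such $t$ is the firing time, and the sign of $m_{B_0}(t)$ is the sign of the firing.

**Lemma 6 (Sources act early or not at all).**

1. If a branch fires, at most a fraction $\eta/2$ of each of its delay cells has switched by the firing time.
2. If a branch does not fire and its junction has not sunk before $t$, then its top holds on $[0,t]$. Here $t$ is arbitrary.
3. A safe branch does not fire negatively, and a primed branch fires positively.

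**Theorem 7 (Consensus with probability tending to one).** For every $0<\sigma\le10^{-13}$ there is a degree $d$ such that the $d$-regular graphs $G_N$, whose sizes $n$ tend to infinity, satisfy:

1. $P(G_N,\sigma)\to1$ as $N\to\infty$;
2. for large $N$, the network has at least $1.99^n$ maximal cohesive sets.

*Proof.* Fix $\theta\in[\theta_1,\theta_2]$. By Lemmas 4.4 and 6.3, some branch fires. Let $j$ be the least index of such a branch, and let $t_0\le T$ be its firing time. We claim that all nodes end with the sign of this firing. By symmetry, assume it is positive.

*The schedule.* Let $U_0,\dots,U_p$ be the path of cells from the gate of branch $j$ to the root. For $0\le k\le p$ define
$$(t_{k+1}-t_k,\;a_k)=\begin{cases}(3,\;0.8),&k<L_j,\\(10^{-3},\;10^{-4}),&k\ge L_j.\end{cases}$$
Then $t_{p+1}\le4L_H$, and $\alpha_{U_{k+1}U_k}a_k\ge3s$ for $k<p$.

Let $t^*$ be the first time at which a spine cell or a delay cell of branch $j$ sinks, or at which more than $\eta M$ nodes of $U_0$ have switched down since $t_0$. Put $t^*=\infty$ if there is no such time. Lemmas 5 and 6.1 give $t^*>t_0$. By (R1), these spine and delay cells hold on $[0,t^*]$. Also $m_{U_0}([t_0,t^*])\ge0.01-3\eta$.

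A cell with floor at least $10^{-4}$ is protected from its children by its internal edges. For $I\subseteq[0,t^*]$,
$$m_{U_k}(I)\ge10^{-4}\ \Longrightarrow\ F_{U_k}(I)\ge0.3\cdot10^{-4}-10^{-8}-s\ge2s. \tag{1}$$
If $U_k=J_{j'}$ with $j'>j$, then
$$t_{k+1}\le T+3L_j+10^{-3}(1.5L_{j'}+1)\le L_{j'}/250 ,$$
so Lemma 5 applies to branch $j'$ up to time $\min\{t_{k+1},t^*\}$. Therefore, for every $k\ge1$,
$$\text{all cells around }U_k\text{ other than }U_0\text{ hold on }[0,\min\{t_{k+1},t^*\}]. \tag{2}$$

*The wave keeps to the schedule.* We prove by induction on $k$ that
$$t_{k+1}\le t^*\ \Longrightarrow\ m_{U_k}([t_{k+1},t^*])\ge a_k. \tag{3}$$
Suppose $t_{k+1}\le t^*$. Then $F_{U_k}([t_k,t_{k+1}])\ge2s$. For $k=0$ this follows from (1). For $k\ge1$, the cell $U_{k-1}$ contributes at least $3s$ by induction, and the others together contribute at least $-0.84s$ by (2).

By Lemma 2.2 and the definition of $t^*$, the nodes of $U_k$ that ring during $[t_k,t_{k+1}]$ are positive throughout $[t_{k+1},t^*]$, apart from at most $(\delta+2\eta)|U_k|$ of them. We count them with Lemma 4.1. If $k<L_j$, a fraction at least $0.95$ of $U_k$ rings, which gives (3). If $k\ge L_j$, the initially negative nodes that ring make up a fraction at least $\theta(1-e^{-0.001})-\eta\ge4\cdot10^{-4}$. The floor is then at least $-0.84s+2(4\cdot10^{-4}-\delta-2\eta)\ge10^{-4}$. This proves (3).

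*The time $t^*$ is infinite.* Suppose it is finite. In each cell occurring in its definition, we bound the fraction of nodes counted as having switched down by time $t^*$.

- In $U_0$ it is at most $\delta$, by (1) and Lemma 2.1.
- In $U_1$ it is at most $\eta/2+\delta$, by Lemma 6.1 on $[0,t_0]$ and (R2) on $[t_0,t^*]$.
- In $U_k$ with $k\ge2$ it is at most $2\delta$. Use (2) and (R2) until $t_{k+1}$, and use (3), (1) and Lemma 2.1 afterwards.
- In a spine cell below $J_j$ it is at most $\delta$. The cells around it are spine cells or tops of branches that do not fire, so Lemma 6.2 and (R2) apply.

All these fractions are below $\eta$, a contradiction.

*The root overturns everything else.* By (3), the root has average at least $10^{-4}$ in the final equilibrium. By (1) and Lemma 2.3, that average is at least $1-2\delta$. A cell whose parent has average at least $1-2\delta$ has mean field at least $\frac23(1-2\delta)-\frac13\ge2s$, so its own average is also at least $1-2\delta$. Descending the tree and applying Lemma 2.5 proves the claim.

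At $\theta_1$, Lemmas 4.5 and 6.3 show that the firing branch of least index fires positively. At $\theta_2$ it fires negatively. Hence all final opinions lie in $(\theta_1,\theta_2]$. By the claim, no threshold in this interval separates two of them, so they are equal. Together with Lemma 4, this proves statement 1).

For statement 2), consider the sign vectors with $|m_U|\le0.81s$ in every cell. Cells have at least $N$ nodes, so at least half of the patterns on each cell qualify, and there are at least $2^{n-n/N}$ such vectors. Started from one of them, no cell can be the first to wake, by (R1), (R2) and their mirror images. The same rules then show that at most $2\delta n$ nodes ever switch.

Thus each of these vectors lies within Hamming distance $2\delta n$ of an equilibrium. The number of equilibria is therefore at least
$$2^{n-n/N}\big(e/(2\delta)\big)^{-2\delta n}\ge1.99^n$$
for large $d$ and $N$. By Definition 2, the positive nodes of an equilibrium form a maximal cohesive set. ∎

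By Remark 1, the consensus probability on $G_N$ tends to one for every i.i.d. law of initial opinions, including two equally likely opinions. By Remark 2, no $d$-regular graph attains $P(G,\sigma)=1$ for these values of $d$ and $\sigma$.

## IV. Conclusion

On regular undirected networks with a common positive self-weight and i.i.d. continuous opinions, growth at fixed degree forces the consensus probability to vanish exactly when the self-weight is at least $1/3$. For sufficiently small self-weights and a suitable degree, the probability can tend to one despite exponentially many maximal cohesive sets. A quantitative version of the dissensus criterion in [1] must therefore use more than the number of such sets. Many small disjoint cohesive sets, as in Remark 3, are one sufficient hypothesis.

Two questions remain open here. We do not know the full range of $\sigma<1/3$ for which the probability can tend to one, nor whether it can do so with equal weights, $\sigma=1/(d+1)$.

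## Appendix A: Proof of Lemma 1

Let $x^-$ be the least value such that node $i$ gives weight at least $1/2$ to opinions $\le x^-$. Let $x^+$ be the greatest value such that it gives weight at least $1/2$ to opinions $\ge x^+$. An update projects $x_i$ onto $[x^-,x^+]$. Hence it crosses $\theta$ exactly when the nodes of the opposite sign have weight more than $1/2$. That weight is $(1-\sigma)(1-z_if_i(z))/2$, so the condition is $z_if_i(z)<-s$. The switch lowers the number of discordant edges by $-dz_if_i(z)>sd$. ∎

## Appendix B: Proof of Lemma 2

Write $A/d=\bar A+D$, where $\bar A$ consists of the constant blocks in Definition 4. For $y\in[-1,1]^n$, the restriction of $Dy$ to $U$ has squared norm at most $16\Lambda^3|U|/d$. For large $d$, therefore, at most $\delta|U|$ nodes of $U$ have $|(Dy)_i|\ge\eta$.

Take $y_i=\min_{t\in I}z_i(t)$. Every other node of $U$ satisfies
$$f_i(z(t))\ge f_i(y)>F_U(I)-\eta\quad\text{for all }t\in I .$$
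Statements 1)–3) follow from Lemma 1.

The matrix $\bar A$ is symmetric and stochastic. If $S$ is sparse, the entries of $\bar A\mathbf 1_S$ lie in $[0,2\delta]$ and sum to $|S|$. Also $\|D\|\le4\Lambda\delta$. Hence $\|f(\mathbf 1_S)\|_2\le(\sqrt{2\delta}+4\Lambda\delta)\sqrt{|S|}$, which gives 4).

In 5), the negative set $S$ is sparse. Its nodes are stable, so $f_i(\mathbf 1_S)\ge(1-s)/2\ge1/4$ on $S$. Thus $|S|/16\le3\delta|S|$, and $S$ is empty. ∎

## Appendix C: Proof of Lemma 4

*Statement 1).* By monotonicity in $Q$ and $I$, it suffices to obtain error $\eta/4$ for intervals with endpoints in a grid of mesh at most $\eta/20$. There are $O(L_H^3)$ resulting triples $(U,Q,I)$. By Hoeffding's inequality, each fails with probability at most $2e^{-\eta^2M/8}$. Since $\log L_H=O(4^N)=o(M)$, the union bound tends to zero.

*Statement 2).* At most $2Hb\,d^{b+1}$ nodes are involved. The failure probability is at most $2Hb\,d^{b+1}M^2e^{-M^2}$, which tends to zero because $b=O(M)$.

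*Statement 3).* A set $S$ of size $k$ is determined by asking which nodes of $B_2$ belong to it, and then asking about the neighbors of each member found. There are at most $(d+1)k$ questions, with exactly $k$ positive answers. So each branch has at most $(e(d+1))^k$ candidate sets.

By monotonicity, an atypical node has $f_v(z(0))>0.9s$ at $\theta_1$ or $f_v(z(0))<-0.9s$ at $\theta_2$. If $S$ violates the statement, some $S'\subseteq S$ with $|S'|\ge\gamma k/2$ consists of nodes of one kind, say the first. Then, at $\theta_1$,
$$\sum_if_i(\mathbf 1_{S'})\,(z_i(0)-0.8s)>0.1s|S'| .$$
By Lemma 2.4 and Hoeffding's inequality, this has probability at most $\exp(-s^2|S'|/(600\delta))$. The total failure probability is at most
$$H\sum_{k\ge M}(e(d+1))^k\,2^{k+1}\exp\big(-\gamma s^2k\sqrt d/1200\big).$$
For large $d$ each summand is at most $2^{-k}$, so the bound tends to zero.

*Statement 4).* At $\theta_2$, a leaf is entirely positive with probability at least $3^{-N}$. Independently, with probability at least $1/2$, all other cells of its source have average at least $-0.81s$. Such a branch is primed at $\theta_2$, and hence at all smaller thresholds. There are $4^N$ independent trials.

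*Statement 5).* At $\theta_1$ the mean sign is $0.8s$. By Hoeffding's inequality, a branch is unsafe with probability at most
$$\sum_{k\ge0}\exp\big(-(1.61s)^2NK^{3k}/2\big)\le2e^{-1.29s^2N}.$$
A branch is primed if its leaf has average at least $1.7s$ and its other source cells have average at least $0.79s$, since $1.7/3+2\cdot0.79/3>1.05$. The second event has probability tending to one. By Cramér's theorem, the first has probability $e^{-(\kappa+o(1))N}$, where $\kappa$ is the relative entropy of a sign of mean $1.7s$ with respect to one of mean $0.8s$. Bounding relative entropy by the $\chi^2$ divergence gives $\kappa\le(0.9s)^2/(1-0.64s^2)<0.82s^2$.

Thus, with probability tending to one, the first $\lceil e^{s^2N}\rceil$ branches are all safe and one of them is primed. The statement at $\theta_2$ is symmetric. ∎

## Appendix D: Proof of Lemma 5

Write $L=L_j$, and let $u_i$ be the first time that one of $B_i,\dots,B_L$ sinks. We show by induction that $u_i\ge\min\{u_L,(i-1)/200\}$ for $1\le i<L$. The case $i=1$ is trivial.

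If the bound first fails at $i$, then $u_i<u_L$ and $0\le u_i-u_{i-1}<1/200$. By (R1) and (R2), the cell that sinks at time $u_i$ can only be $B_i$. Its child holds on $[0,u_{i-1}]$, and by Lemma 4.1 at most $1\%$ of the child rings during $[u_{i-1},u_i]$. So the child's floor on $[0,u_i]$ is at least $-0.84s-0.02$. By (R2), $B_i$ does not sink at $u_i$, a contradiction.

Since $(L-2)/200\ge L/250$, the first assertion follows from (R1).

Suppose the first spine cell to sink does so at a time $t\le T\le L_1/250$. Then all cells around it hold on $[0,t]$, contradicting (R2). Rising is symmetric. ∎

## Appendix E: Proof of Lemma 6

Fix a branch and write $L=L_j$. Define the *censored process* by $\hat z(t)=z(t)$ for $t\le T$, and $\hat z_i(t)=\min_{T\le t'\le t}z_i(t')$ for $t>T$. After time $T$, each switch of $\hat z$ is also a downward switch of $z$, and $\hat z\le z$. Hence only unstable nodes switch in $\hat z$, and (R1) and (R2) apply to it.

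For either $z$ or $\hat z$, let $u\in[0,\infty]$ be the first time at which $|m_{B_0}|\ge0.01$ or one of $B_1,\dots,B_L$ wakes. We first prove two claims for both processes.

- **(a)** At most a fraction $\eta/2$ of each delay cell switches during $[0,u]$.
- **(b)** If $u>T$, no source node is unstable at time $T$, and none switches during $[T,u]$.

Both are trivial if $u=0$. Otherwise fix a finite $t\le u$.

*Step 1: the activity connected to the source is confined.* Let $Y$ be the set of nodes of $B_2\cup\dots\cup B_{L-1}$ that switch during $[0,t]$. By (R1), (R2) and their mirror images, $Y$ is sparse. This proves (a) except for $B_1$.

For $2\le i<L$, let $C_i$ be the union of the components of $Y\cap(B_2\cup\dots\cup B_i)$ that meet $B_2$. These sets increase with $i$. Suppose $i\ge3$ and $|C_i|\ge b$. The nodes of $C_i\setminus B_i$ fall into three classes.

- Those in $B_2$ number at most $|B_2|=\gamma b\le\gamma|C_i|$.
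- The atypical ones number at most $\gamma|C_i|$, by Lemma 4.3.
- Any other node $v$ had $|f_v|\le0.9s$ initially and $|f_v|>s$ when it switched. So more than $sd/20$ of its neighbors switched, and these belong to $C_i$. By Lemma 2.4, there are at most $1200\delta s^{-2}|C_i|\le\gamma|C_i|$ such nodes.

Since $C_{i-1}\subseteq C_i\setminus B_i$, it follows that $|C_i|\ge K^6|C_{i-1}|$.

Note that $3b+2<L$. If $|C_{b+2}|\ge b$, we would obtain $|C_{3b+2}|\ge bK^{12b}$. But $B_2,\dots,B_{3b+2}$ contain at most $2MK^{9b+6}\le bK^{9b}$ nodes. Hence $|C_{b+2}|<b$. In particular $C_{b+2}$ does not reach $B_{b+2}$, so it is a union of components of $Y$.

Let $X$ be the union of the source, $B_1$ and $C_{b+2}$. Then $|X|\le2b$, and no node outside $X$ with a neighbor in $X$ switches during $[0,t]$. Applying Lemma 1 to the at most $2bd$ edges that meet $X$ gives
$$\text{at most }2b/s\text{ switches occur in }X\text{ during }[0,t]. \tag{4}$$

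*Step 2: proof of (b).* Suppose $t\ge T$. Since $2b/s<M^2$, one of the intervals in Lemma 4.2 contains no switch in $X$. Every node of $X$ rings during that interval, so all of them are stable at its end. Their outside neighbors do not switch, so they remain stable up to time $t$.

*Step 3: proof of (a) for $B_1$.* By (4), we can cut $[0,t]$ into at most $R=2000K^{12}/s$ intervals, each containing at most $M/250$ switches in the gate. Throughout $[0,t]$ we have $|m_{B_0}|\le0.01+2/M$, so the gate's floor on each interval is at least $-0.02$. By (R2), at most $\delta|B_1|$ nodes of $B_1$ switch down in each interval. The same holds for upward switches. Since $R$ does not depend on $d$, we have $2R\delta\le\eta/2$ for large $d$. This completes (a).

We now deduce the lemma. By (a), no delay cell wakes at time $u$. By Lemma 5, the junction does not wake during $[0,T]$. Hence $u$ is the firing time if the branch fires, and $u>T$ otherwise. Statement 1) is now (a).

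For statement 2), use $\hat z$. By (b), if $u$ is finite, the event at time $u$ is the waking of the junction. There are no upward switches after $T$, so the junction sinks at $u$ in $\hat z$, and it sinks no later in $z$. Thus the time $t$ in statement 2) is at most $u$, and the top holds on $[0,t]$ for $\hat z$. Floors on $[0,t]$ are the same for $z$ and $\hat z$, which proves 2).

For statement 3), use $z$ and suppose the branch is safe. The cell $B_1$ holds on $[0,u]$, so by (R1) and (R2) no source cell can be the first to sink during $[0,u]$. In particular the gate holds on $[0,u]$, and the branch cannot fire negatively.

Finally, suppose the branch is primed but does not fire. By (b), its source is stable at time $T$. No source cell has sunk, so $F_{B_{-N}}(T)\ge1.05s-3\eta\ge s+\eta$. By Lemma 2.3, the leaf has average at least $1-2\delta$. The next cell then has mean field at least $4s(1-2\delta)-0.84s\ge2s$, so its average is also at least $1-2\delta$. Continuing up to the gate shows that the branch fires, a contradiction. ∎
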